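# A Trichotomy for Learning Closed Classes of Choice Models from Random Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which theories of choice, rational or not, can be learned from a number of purchases logarithmic in the number $n$ of products. We consider any class of stochastic choice functions that is closed under regrouping the catalog. Products are offered independently with known probabilities bounded away from zero, and the error is mean squared Euclidean distance. At every sufficiently small fixed error, the worst-case number of purchases needed is $O(1)$, $\Theta(\log n)$ or $\Omega(n)$. Logarithmically many suffice exactly when, for each $\gamma>0$, only boundedly many products in an assortment can shift demand by more than $\gamma$ when removed. A Fourier algorithm then attains this rate. Otherwise the linear lower bound holds even for adaptive experiments. For mixtures of deterministic rules satisfying the condition, experiments give a learning algorithm polynomial in $n$ and $1/\varepsilon$. The logarithmic sample bound for these mixtures also extends to unknown, correlated assortments with independent random exploration.

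## 1 Introduction

Non-parametric choice models let a firm predict demand without committing to a formula for it. The ranking model (Farias et al., 2013) covers all rational behavior, and the decision forest (Chen and Mišić, 2022) covers all behavior. Since catalogs are large, a basic question is how much of this generality can be afforded with few observations.

Song, Nguyen and Nguyen (2024) brought discrete Fourier analysis to this question. They showed that forests of small trees are close to Fourier-sparse functions, and proposed learning them from $\mathsf{poly}(\log n,1/\varepsilon)$ purchases. They also stated this guarantee for every choice function. That statement fails, because general choice functions require $\Omega(2^n)$ purchases (Proposition 1). Its proof takes the trees in the representation theorem of Chen et al. (2019) to have one internal node per level, whereas those trees are arbitrary. This leaves the question of which kinds of behavior can be learned from logarithmically many purchases.

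We answer it for all *closed* classes. These are the classes preserved when products are renamed, bundled, discontinued or absorbed into the outside option, and when irrelevant products are added. We measure mean squared Euclidean error. The learner must succeed whenever products are offered independently with known probabilities at least a fixed $p_0\in(0,1/2]$.

The answer depends on two properties. The *context dimension* at scale $\gamma$ is the largest number of products in one assortment that each shift demand by more than $\gamma$ when removed. A class *has decoys* if products with arbitrarily small sales can shift demand by a fixed amount. Our main result (Theorem 8) is the following classification, at every sufficiently small fixed error.

| Closed class | Purchases | Examples (taking closures) |
|---|---|---|
| No decoys | $O(1)$ | rankings, regular models |
| Decoys, finite dimension at every scale | $\Theta(\log n)$ | decision forests of fixed depth at least 2 |
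| Infinite dimension at some scale | $\Omega(n)$, even with adaptive experiments | shortlist methods, choosing the median |

The boundary between the last two rows is quantitative. Dimension $d$ at the single scale $\gamma$ gives error $O(\gamma^2)$ from $\exp(\mathsf{poly}(d,1/\gamma,1/p_0))\log n$ purchases, and exponential dependence on $d$ is unavoidable. Infinite dimension at that scale forces error $\Omega(\gamma^2)$ with fewer than $n/4-2$ purchases. Thus the Fourier method is universal in this setting. If any method learns a closed class to every fixed error from $o(n)$ purchases, then thresholding Fourier coefficients does so from $O(\log n)$.

The main step is to show that finite dimension forces demand to depend, approximately, on boundedly many products. The difficulty is that the hypothesis says nothing about effects smaller than $\gamma$, which could accumulate over many products. We pass to Gaussian space, where a change in all coordinates at once costs only two applications of the hypothesis. There we construct a nearby function with bounded total derivative.

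For mixtures of deterministic rules of dimension at most a fixed $d$, we obtain more (Theorem 5). With experiments, $\mathsf{poly}(1/\varepsilon)\log n$ purchases and polynomial time suffice, which is the guarantee Song et al. sought. Moreover, $\varepsilon^{-2}\,\mathsf{polylog}(1/\varepsilon)\log n$ passive purchases suffice under any unknown assortment distribution to which each product is added independently with probability $p_0$. This last estimator is not claimed to run in polynomial time.

Our linear lower bound uses assortments with rare stock-outs. It need not hold if only the uniform distribution is considered; see Remark 1.

### 1.1 Related works

Kalai (2003) studied the distribution-free learnability of deterministic theories of choice, where even rational choice needs order $n$ examples. Feldman and Kothari (2014) learn coverage functions, which describe a product's demand under a ranking model, from $\mathsf{poly}(1/\varepsilon)\log n$ uniform examples. To our knowledge, no necessary and sufficient condition for logarithmic sample complexity of choice models was known. The context dimension plays a role similar to the scale-sensitive dimensions of Alon et al. (1997).

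A second line of work approximates functions by functions of few variables. Friedgut (1998) assumes bounded total influence, as does Biau (2026) for monotone regression. Dinur et al. (2007) assume very small Fourier tails, and Austin (2016) assumes a Lipschitz condition in $\ell_\infty$. Finite dimension at one scale implies none of these hypotheses. Our proof reduces to Austin's setting, and Lemma 3 is a Gaussian version of his and Friedgut's argument. The block condition in Lemma 1 is an approximate form of the monotone block sensitivity of Knop et al. (2021).

For deterministic rules we use methods from the study of low-sensitivity Boolean functions. Gopalan, Servedio, Tal and Wigderson (2016) prove Fourier concentration when sensitivity to both additions and removals is bounded. Choice rules can be sensitive to many additions, so we prove the estimates we need directly, with a random-order argument in the style of Paturi et al. (1997). The appendix uses the majority rule of Gopalan, Nisan, Servedio, Talwar and Wigderson (2016), and parallels the decision list compression of Lovett et al. (2020). Our algorithms adapt those of Linial et al. (1993), Bshouty and Feldman (2002) and Bshouty et al. (2005). Estimating vector-valued Fourier weights from pairs of purchases follows Song et al. (2024).

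Section 2 gives definitions. Section 3 proves the structural results, and Section 4 turns them into algorithms. Section 5 proves the lower bounds and the classification. One proof is deferred to the appendix.

## 2 Preliminaries

### 2.1 Choice functions

The products are $[n]$, with $n\ge2$, and outcome $0$ means no purchase. We identify an assortment $S\subseteq[n]$ with its indicator vector $x$. We write $S-j$ and $S+j$ for removing and adding $j$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the unit vector of outcome $i$.

**Definition 1.** A *choice function* $f$ assigns to each $S\subseteq[n]$ a probability vector $f(S)\in\mathbb R^{\{0,\dots,n\}}$ supported on $S\cup\{0\}$. It is a *rule* if every $f(S)$ is some $e_i$. We write $f_B(S)=\sum_{i\in B}f_i(S)$.

**Definition 2.** A map $\pi:[n]\to[n']\cup\{\mathsf{in},\mathsf{out}\}$ defines a *regrouping* of $f$, which is a choice function on $[n']$. When $T\subseteq[n']$ is offered, an outcome $i$ is drawn from $f(\pi^{-1}(T\cup\{\mathsf{in}\}))$. It is reported as $0$ if $i=0$ or $\pi(i)=\mathsf{in}$, and as $\pi(i)$ otherwise. A class $\mathcal C$ of choice functions, on catalogs of all sizes, is *closed* if it contains all regroupings of its members.

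Products with the same image in $[n']$ are offered together under one name. Products sent to $\mathsf{in}$ are always available elsewhere, and those sent to $\mathsf{out}$ are discontinued. Products outside the image of $\pi$ are irrelevant. The regroupings of the members of any class form a closed class, its *closure*.

**Definition 3.** Let $\gamma\in(0,1]$. A product $j\in S$ is *$\gamma$-pivotal* for $f$ at $S$ if $\|f(S)-f(S-j)\|>\gamma$. The *context dimension* $\dim_\gamma(\mathcal C)$ is the supremum, over $f\in\mathcal C$ and $S$, of the number of $\gamma$-pivotal products. The class *has decoys* if, for some $\gamma$ and every $\tau>0$, some $f\in\mathcal C$ has a $\gamma$-pivotal product $j$ at some $S$ with $f_j(S)\le\tau$.

A class without decoys has finite dimension at every scale, because purchase probabilities sum to at most one.

**Example 1.**

1. A model is *regular* if removing products never lowers the probability of a remaining outcome. Regular models form a closed class containing all ranking models. They have no decoys, since $\|f(S)-f(S-j)\|\le2f_j(S)$.
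2. In a decision tree of depth $d$, only the products on the path taken can be pivotal. Forests of such trees satisfy $\sum_{j\in S}\|f(S)-f(S-j)\|\le2d$, so $\dim_\gamma\le2d/\gamma$. For $d\ge2$ they have decoys: buy product 1 exactly when products 1 and 2 are both offered.
3. In models of limited or random attention (Masatlioglu et al., 2012; Cattaneo et al., 2020), a consideration set does not become less likely when products outside it are removed. Removing $B$ therefore changes demand, in total variation, by at most the probability that the consideration set meets $B$. If consideration sets have size at most $d$, the closure has $\dim_\gamma\le2d/\gamma$.
4. A customer who chooses the lower median of $2m$ products on a line has $m$ pivotal products. A shortlist method (Manzini and Mariotti, 2007) can also have $m$, by letting each of the $m$ best products be eliminated by its own rival. Both theories have infinite dimension.

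### 2.2 Discrete Fourier Analysis

Fix $p_0\in(0,1/2]$. For $p\in[p_0,1]^n$, let $\mu_p$ offer each product $j$ independently with probability $p_j$. For a vector-valued function put $\|F\|_2^2=\mathbb E\|F\|^2$. The *error* of a hypothesis $h$ is $\|h-f\|_2^2$.

Let $\sigma_j=\sqrt{p_j(1-p_j)}$ and $\sigma_J=\prod_{j\in J}\sigma_j$. The functions $\chi_J=\prod_{j\in J}(x_j-p_j)/\sigma_j$ with $\sigma_J>0$ form an orthonormal basis. The Fourier coefficients are the vectors $\hat f(J)=\mathbb E[f\chi_J]$, and we set $\hat f(J)=0$ if $\sigma_J=0$. The *weight* of $J$ is $\|\hat f(J)\|^2$.

For $J\subseteq S$ define $\Delta_Jf(S)=\sum_{T\subseteq J}(-1)^{|T|}f(S\setminus T)$. The standard formulas for derivatives (O'Donnell, 2014, Chapter 8) read

$$\hat f(J)=\sigma_J\,\mathbb E\,\Delta_Jf(S\cup J),\qquad \sum_{T\supseteq J}\|\hat f(T)\|^2=\sigma_J^2\,\mathbb E\|\Delta_Jf(S\cup J)\|^2. \tag{1}$$

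For a choice function, $\|\Delta_Jf\|\le2^{|J|}$.

**Definition 4.** A function is *$(s,\ell,\varepsilon)$-concentrated* if all but $\varepsilon$ of its weight lies on at most $s$ sets, each of size at most $\ell$.

We also use Gaussian space. Let $g,g'$ be standard Gaussian vectors in $\mathbb R^n$ whose coordinate pairs are independent with correlation $e^{-t}$. Put $P_tG(g)=\mathbb E[G(g')\mid g]$.

**Fact 1** (O'Donnell, 2014, Chapter 11)**.** *Let $u:\mathbb R^n\to[0,1]$ be measurable, let $G$ be Lipschitz and vector-valued, and let $K\subseteq[n]$. Then*

1. $\|P_tu\|_2^2\le(\mathbb Eu)^{1+\tanh t}$;
2. $\|G-P_tG\|_2^2\le t\sum_j\|\partial_jG\|_2^2$;
3. $\|P_tG-\mathbb E[P_tG\mid g_K]\|_2^2\le\sum_{j\notin K}\|P_t\partial_jG\|_2^2$.

The first statement follows from hypercontractivity with exponent $1+e^{-2t}$. The others follow from the Hermite expansion.

## 3 Fourier Representation of Choice Models with Finite Dimension

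### 3.1 General Choice Functions

Throughout this subsection, $\mathcal C$ is closed, $\dim_\gamma(\mathcal C)\le d$ and $f\in\mathcal C$. We first pass from single products to sets of products.

**Lemma 1.** *Among any pairwise disjoint sets $B\subseteq S$, fewer than $8(d+1)/\gamma$ satisfy $\|f(S)-f(S\setminus B)\|>2\gamma$.*

*Proof.* Let $m=2d+2$, and suppose there are $N\ge4m/\gamma$ such sets. Choose $m$ of them at random and let $U$ be their union. For a random one $B$ of the chosen sets,
$$\mathbb E[f_U(S)+f_U(S\setminus B)]\le \frac mN+\frac{m-1}{N-1}\le\frac\gamma2.$$
By Markov's inequality, some choice has $f_U(S)+f_U(S\setminus B)\le\gamma$ for at least $d+1$ chosen sets. For these, the part of $f(S)-f(S\setminus B)$ outside $U$ has norm greater than $\gamma$. Bundle each chosen set into one product and keep all other products. This regrouping has $d+1$ products that are $\gamma$-pivotal at one assortment, a contradiction. □

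Set $\delta=\gamma^3/(8(d+1))$.

**Lemma 2.** *Let $W$ contain each $j\in S$ independently with probability $q_j\le\delta$. Then $\mathbb E\|f(S)-f(S\setminus W)\|^2\le(3\gamma)^2$.*

*Proof.* Let $k=\lfloor1/\delta\rfloor\ge1/(2\delta)$. Independently assign each $j\in S$ to at most one of $k$ sets, to each with probability $q_j$. The sets are disjoint, and each is distributed as $W$. By Lemma 1, the distance exceeds $2\gamma$ with probability at most $8(d+1)/(\gamma k)\le2\gamma^2$. Its square never exceeds $2$, so the expectation is at most $8\gamma^2$. □

The next lemma identifies the kind of approximation we will construct.

**Lemma 3.** *Let $G$ be Lipschitz with $\sum_j\|\partial_jG\|\le L$ almost everywhere, where $L\ge1$. Then $G$ is within $L_2$ distance $2\gamma$ of a function of $\exp(\mathsf{poly}(L/\gamma))$ Gaussian coordinates.*

*Proof.* Put $t=\gamma^2/L^2$, $u_j=\|\partial_jG\|/L$ and $\kappa=t^{1/\tanh t}$. Let $K=\{j:\mathbb Eu_j\ge\kappa\}$. Since $\sum_ju_j\le1$, we have $|K|\le1/\kappa$. Fact 1(2) gives $\|G-P_tG\|_2\le\gamma$. Parts (3) and (1) give
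$$\|P_tG-\mathbb E[P_tG\mid g_K]\|_2^2\le L^2\sum_{j\notin K}(\mathbb Eu_j)^{1+\tanh t}\le L^2\kappa^{\tanh t}=\gamma^2.\qquad\square$$

**Theorem 1.** *Let $\mathcal C$ be closed with $\dim_\gamma(\mathcal C)\le d$. There are $\ell=\mathsf{poly}(d,1/\gamma,1/p_0)$ and $k=\exp(\mathsf{poly}(d,1/\gamma,1/p_0))$ with the following property. For every $f\in\mathcal C$ and $p\in[p_0,1]^n$, there is a set $K$ of at most $k$ products such that*
$$\sum_{J\not\subseteq K}\|\hat f(J)\|^2\le400\gamma^2,\qquad\sum_{|J|>\ell}\|\hat f(J)\|^2\le30\gamma^2.$$

*Proof.* Choose $a_j\in\mathbb R\cup\{+\infty\}$ with $\Pr[g_j\le a_j]=p_j$. Then $X(g)=\{j:g_j\le a_j\}$ has law $\mu_p$. Put $\varphi(g)=f(X(g))$ and $\beta=\delta p_0/2$.

*Step 1: low degree and few outcomes.* Let $g,g'$ have correlation $e^{-t}$ with $t=\beta^2$. The variables $u=(g_j+g_j')/2$ and $v=(g_j'-g_j)/2$ are independent, with variances $(1\pm e^{-t})/2$. Bounding the density of $u$ gives
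$$\Pr[g_j\le a_j<g_j']\le\Pr[|u-a_j|\le|v|]\le\sqrt{\tanh(t/2)}\le\beta.$$
Hence, given either $X(g)$ or $X(g')$, their intersection arises by independent deletions with probabilities at most $\beta/p_0\le\delta$. Two applications of Lemma 2 yield
$$\mathbb E\|\varphi(g)-\varphi(g')\|^2\le36\gamma^2. \tag{2}$$

The left side equals $2\sum_J(1-\prod_{j\in J}r_j)\|\hat f(J)\|^2$, where $r_j\in[0,e^{-t}]$ is the correlation of $\chi_{\{j\}}(X(g))$ and $\chi_{\{j\}}(X(g'))$. With $\ell=\lceil1/t\rceil$, the weight above degree $\ell$ is at most $18\gamma^2/(1-e^{-1})\le30\gamma^2$.

Let $I$ be the set of outcomes with $\mathbb E\varphi_i\ge\gamma^{2/\tanh t}$, so that $|I|\le\gamma^{-2/\tanh t}$. A superscript $I$ will mean that coordinates outside $I$ are set to zero. Fact 1(1) gives $\sum_{i\notin I}\|P_t\varphi_i\|_2^2\le\gamma^2$. By (2) and Jensen's inequality, $\|\varphi-P_t\varphi\|_2\le6\gamma$. Therefore
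$$\|\varphi-\varphi^I\|_2\le7\gamma. \tag{3}$$

*Step 2: approximate continuity in $\ell_\infty$.* Define
$$z_j(g)=\max\{\beta,\ \min\{1,\ 1-(g_j-a_j)/\beta\}\}.$$
Given $g$, draw $Y$ by offering each $j$ independently with probability $z_j(g)$. Set $H(g)=\mathbb E[f(Y)\mid g]$.

We have $X(g)\subseteq Y$ and $\Pr[j\in Y\setminus X(g)]\le2\beta$. Given $Y$, the set $X(g)$ therefore arises by independent deletions with probabilities at most $2\beta/p_0=\delta$. Lemma 2 and Jensen's inequality give
$$\|\varphi-H\|_2\le3\gamma. \tag{4}$$

Let $\rho=\delta\beta^2$, and take any two points with $\|g-g'\|_\infty\le\rho$. Then $|z_j(g)-z_j(g')|\le\delta\beta$, and both numbers are at least $\beta$. Consider the product distribution with probabilities $\min\{z_j(g),z_j(g')\}$. It arises from each of the two product distributions by independent deletions with probabilities at most $\delta$. By Lemma 2,
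$$\|g-g'\|_\infty\le\rho\quad\Longrightarrow\quad\|H(g)-H(g')\|\le6\gamma. \tag{5}$$

*Step 3: a Lipschitz approximation.* Let $\mathcal N$ consist of all averages of $m=\lceil\gamma^{-2}\rceil$ vectors, each equal to zero or to some $e_i$ with $i\in I$. Every $H^I(g)$ is the mean of a random such vector. An average of $m$ independent copies has mean squared distance at most $1/m$ from it (Maurey's argument). Hence the sets
$$A_c=\{g:\|H^I(g)-c\|\le\gamma\},\qquad c\in\mathcal N,$$
cover $\mathbb R^n$. Discard the points $c$ with empty $A_c$. Let $D_c(g)$ be the $\ell_\infty$ distance from $g$ to $A_c$, and define
$$\Lambda=\frac1\rho\ln\frac{2|\mathcal N|}{\gamma},\qquad w_c=\frac{e^{-\Lambda D_c}}{\sum_{c'}e^{-\Lambda D_{c'}}},\qquad G=\sum_cw_c\,c.$$

The denominator is at least $1$. So the points $c$ with $D_c(g)\ge\rho$ have total weight at most $\gamma/2$. By (5), every other $c$ is within $7\gamma$ of $H^I(g)$. Thus
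$$\|G(g)-H^I(g)\|\le8\gamma\quad\text{for all }g. \tag{6}$$

Each $D_c$ is $1$-Lipschitz in $\ell_\infty$, so $\sum_j|\partial_jD_c|\le1$ almost everywhere. Since
$$\partial_jG=-\Lambda\sum_cw_c\,(c-G)\,\partial_jD_c,$$
we obtain $\sum_j\|\partial_jG\|\le2\Lambda$. Also $\ln|\mathcal N|\le m\ln(|I|+1)$, so $\Lambda\le\mathsf{poly}(d,1/\gamma,1/p_0)$.

*Step 4: conclusion.* Apply Lemma 3 to $G$, obtaining a set $K$. By (3), (4) and (6), $\varphi$ is within $7\gamma+3\gamma+8\gamma+2\gamma=20\gamma$ of a function of $g_K$. The nearest such function is $\mathbb E[\varphi\mid g_K]=\mathbb E[f\mid x_K]$. Parseval's identity finishes the proof. □

### 3.2 Mixtures of Deterministic Rules

For mixtures of rules, the dependence on the error improves to a polynomial. Call a set function $u$, with any range, *$d$-stable* if every $S$ has at most $d$ elements $j$ with $u(S-j)\ne u(S)$. We take $d\ge1$. A class of rules has $\dim_1\le d$ exactly when its members are $d$-stable. Fixing some products to be present or absent preserves stability. A tuple of $m$ functions that are $d$-stable is $md$-stable.

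**Lemma 4.** *Delete the elements of a set at independent exponential times of rate one. A $d$-stable function keeps its value throughout $[0,t]$ with probability at least $e^{-dt}$.*

*Proof.* In every state, the deletions that change the value have total rate at most $d$. □

Call $B\subseteq S$ a *minimal block* if it is inclusion-minimal with $u(S\setminus B)\ne u(S)$.

**Lemma 5.** *If $u$ is $d$-stable, its minimal blocks at $S$ satisfy $\sum_B(5d)^{-|B|}\le e$.*

*Proof.* Give the elements of $S$ independent exponential times, and let $Z$ contain those with time at most $1/d$. Start from $S\setminus Z$ and process $Z$ in decreasing order of time. Insert an element if this leaves $u$ unchanged, and reject it otherwise.

Fix a minimal block $B$, and let $X_t$ be what remains of $S\setminus B$ at time $t$. Consider the event that $B\subseteq Z$ and that $u(X_t)$ and all $u(X_t+j)$, $j\in B$, are constant on $[0,1/d]$. By independence and Lemma 4, its probability is at least
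$$(1-e^{-1/d})^{|B|}e^{-|B|-1}\ge e^{-1}(5d)^{-|B|}.$$
On this event the procedure retraces the sets $X_t$. It inserts every element of $Z\setminus B$. It rejects every $j\in B$, because minimality gives $u(X_t+j)=u(S)\ne u(X_t)$. The rejected set is thus exactly $B$, so the events for different blocks are disjoint. □

**Lemma 6.** *If $u$ is $d$-stable and vector-valued, then for every $S$,*
$$\sum_{J\subseteq S:\ \Delta_Ju(S)\ne0}(60d)^{-|J|}\le2.$$

*Proof.* Use induction on $|S|$. A nonempty $J$ with $\Delta_Ju(S)\ne0$ contains a minimal block $B$. For $T\subseteq B$, define the $d$-stable function $u_T(X)=u(X\cup(B\setminus T))$ on subsets of $S\setminus B$. Then
$$\Delta_Ju(S)=\sum_{T\subseteq B}(-1)^{|T|}\Delta_{J\setminus B}u_T(S\setminus B),$$
so one of the $2^{|B|}$ terms is nonzero. By induction and Lemma 5, the sum in the statement is at most $1+2\sum_B(30d)^{-|B|}\le1+e/3\le2$. □

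**Theorem 2.** *Let $\varepsilon\le1/2$ and $p\in[p_0,1]^n$. Every mixture of $d$-stable rules is $(s,\ell,\varepsilon)$-concentrated with $\ell=O(d\log(1/\varepsilon))$ and $s=(d/p_0)^{O(\ell)}$.*

*Proof.* Let $f$ be one such rule. By Lemma 6, each $S$ has at most $2(60d)^r$ subsets $J$ of size $r$ with $\Delta_Jf(S)\ne0$. For any function $\psi$,
$$\mathbb E\,\psi(S\cup J)=\mathbb E[1(J\subseteq S)\psi(S)]\Big/\prod_{j\in J}p_j.$$
Substitute this in (1), and use $\sigma_j/p_j\le1/p_0$ and $\sigma_j^2/p_j\le1$. We get
$$\sum_{|J|=r}\|\hat f(J)\|\le2(120d/p_0)^r,\qquad\sum_T\binom{|T|}r\|\hat f(T)\|^2\le2(240d)^r.$$
Both left sides are convex in $f$, so the bounds hold for mixtures.

Multiply the second bound by $(480d)^{-r}$ and sum over $r\ge0$. This gives $\sum_T(1+\frac1{480d})^{|T|}\|\hat f(T)\|^2\le4$. Hence the weight above $\ell=\lceil480d\log_2(8/\varepsilon)\rceil$ is at most $\varepsilon/2$.

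The norms of the remaining coefficients sum to at most $L=4(120d/p_0)^\ell$. Dropping those below $\varepsilon/(2L)$ loses weight at most $\varepsilon/2$ and leaves at most $2L^2/\varepsilon$ sets. □

## 4 Fourier-based Learning

### 4.1 Data Access Model

A *purchase* at $S$ is one independent outcome drawn from $f(S)$, possibly $0$. A *passive* learner sees independent assortments from $\mu_p$, with one purchase at each. An *active* learner chooses its assortments adaptively. Both know $p$ and must achieve the stated error with probability at least $2/3$. Running times count arithmetic operations.

### 4.2 Learning Concentrated Functions

**Lemma 7.** *For $\varepsilon\le1$, an $(s,\ell,\varepsilon)$-concentrated choice function can be learned to error $12\varepsilon$ from $Q=\mathsf{poly}(s,2^\ell,1/\varepsilon)\log n$ purchases. A passive learner takes time $n^{O(\ell)}\mathsf{poly}(Q)$, and an active learner takes time $n\cdot\mathsf{poly}(Q)$.*

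Put $\theta=\sqrt{\varepsilon/s}$ and $\omega=2^{-\ell}\theta^2$. Call $J$ *admissible* if $|J|\le\ell$ and $\sigma_J\ge2^{-\ell}\theta$. Call it *significant* if $|J|\le\ell$ and $\|\hat f(J)\|\ge\theta$. By (1), significant sets and their subsets are admissible. Admissible sets satisfy $|\chi_J|\le2^\ell/\theta$.

> **ALGORITHM 1: Estimate**
>
> *Input:* a list of admissible sets.
>
> 1. Draw $Q$ assortments $S\sim\mu_p$, with one purchase $i$ at each.
> 2. For each listed $J$, let $\tilde f(J)$ be the average of $e_i\chi_J(S)$.
> 3. Return the sum of $\tilde f(J)\chi_J$ over the sets with $\|\tilde f(J)\|\ge2\theta$.

> **ALGORITHM 2: Locate**
>
> 1. Repeat $Q$ times: draw $S\sim\mu_p$ and a uniform $R\subseteq[n]$. Resample the coordinates in $R$ to get $S'$. Observe purchases $i$ at $S$ and $i'$ at $S'$.
> 2. Let $\tilde W(J)$ denote the average of $1(J\subseteq R)\,1(i=i')\,\chi_J(S)\chi_J(S')$.
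> 3. Start with the list $\{\emptyset\}$. For each listed $J$, add every admissible $J+j$ with $\tilde W(J+j)\ge\omega/2$. Return the list when it stops growing, and abort if its size exceeds $1+4/\omega$.

*Proof of Lemma 7.* We use the inequality of Hayes (2005): a sum of $Q$ independent centered vectors of norm at most $1$ has norm at least $a$ with probability at most $2e^{2-a^2/(2Q)}$. There are at most $(n+1)^\ell$ admissible sets. So for $Q$ as stated, all their coefficients are estimated within $\theta$ with probability at least $0.9$.

Suppose the list contains every significant set. Every set retained by Estimate is significant, and there are at most $s+\varepsilon/\theta^2=2s$ of these. They contribute error at most $2s\theta^2=2\varepsilon$. Omitted sets among the $s$ sets of Definition 4 have coefficients of norm less than $3\theta$, and contribute at most $9\varepsilon$. All other omitted sets contribute at most $\varepsilon$.

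The passive learner lists all admissible sets. The active learner calls Locate. Given $R\supseteq J$, the quantity averaged in Locate has mean
$$\big\|\mathbb E[f\chi_J\mid x_{[n]\setminus R}]\big\|_2^2=\sum_{T:\,T\cap R=J}\|\hat f(T)\|^2.$$
Its overall mean is therefore $W(J)=\sum_{T\supseteq J}2^{-|T|}\|\hat f(T)\|^2$. By Hoeffding's inequality, with probability at least $0.9$ all admissible $J$ satisfy $|\tilde W(J)-W(J)|\le\omega/4$. Every subset of a significant set has $W\ge\omega$, so every significant set is found. Since $\sum_JW(J)=\|f\|_2^2\le1$, the algorithm does not abort. □

### 4.3 Learning Classes of Finite Dimension

**Theorem 3.** *A closed class with $\dim_\gamma\le d$ can be learned passively under every $\mu_p$, $p\in[p_0,1]^n$, to error $6000\gamma^2$ from*
$$Q=\exp(\mathsf{poly}(d,1/\gamma,1/p_0))\log n$$
*purchases. An active learner achieves this in time $n\cdot\mathsf{poly}(Q)$.*

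*Proof.* If $500\gamma^2>1$, output zero. Otherwise apply Lemma 7, since Theorem 1 shows that every member is $((k+1)^\ell,\ell,500\gamma^2)$-concentrated. □

Without decoys, the relevant products reveal themselves through their sales.

**Theorem 4.** *A closed class without decoys can be learned passively under every $\mu_p$, $p\in[p_0,1]^n$, to any fixed error from a number of purchases independent of $n$.*

*Proof.* Fix a small $\gamma$. Choose $\tau>0$ so that no product with $f_j(S)\le\tau$ is $\gamma$-pivotal, for any member $f$. Then $\dim_\gamma\le1/\tau$.

If $B\subseteq S$ and $f_B(S)\le\tau$, then $\|f(S)-f(S\setminus B)\|\le\gamma$. To see this, bundle $B$. The coordinates of the difference in $B$ are nonnegative, so adding them together does not decrease its norm.

Take $K$ and $k$ from Theorem 1. Put $\kappa=\gamma^2\tau/k$ and $K_0=\{j\in K:\mathbb Ef_j<\kappa\}$. By Markov's inequality, $\Pr[f_{K_0}(S)>\tau]\le\gamma^2$. Hence $\mathbb E\|f(S)-f(S\setminus K_0)\|^2\le3\gamma^2$, and the sets meeting $K_0$ have total weight at most $3\gamma^2$. All but $433\gamma^2$ of the weight thus lies on subsets of $K\setminus K_0$ of size at most $\ell$.

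With probability at least $0.9$, every product in $K\setminus K_0$ is bought in the first $\lceil\kappa^{-1}\ln(10k)\rceil$ observations. Run Estimate on fresh data, listing the admissible sets of products bought so far. The length of this list is bounded independently of $n$, and Hayes's inequality is dimension-free. The analysis of Lemma 7 gives error at most $6000\gamma^2$. □

### 4.4 Learning Mixtures of Deterministic Rules

Call an assortment distribution *exploring* if it is the law of $A\cup R$, where $A$ has any distribution and $R$ is independent of $A$ and contains each product independently with probability $p_0$. Every $\mu_p$ with $p\in[p_0,1]^n$ is exploring.

**Theorem 5.** *Let $f$ be a mixture of any number of $d$-stable rules, and let $\varepsilon\le1/2$.*

1. *Under $\mu_p$, $p\in[p_0,1]^n$, an active learner achieves error $\varepsilon$ from $Q=(d/p_0)^{O(d\log(1/\varepsilon))}\log n$ purchases in time $n\cdot\mathsf{poly}(Q)$.*
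2. *Under any unknown exploring distribution, a passive learner achieves error $\varepsilon$ with respect to that distribution from $C_{d,p_0}\,\varepsilon^{-2}(\log(2/\varepsilon))^{O(d^2)}\log n$ purchases.*

Part 1 follows from Theorem 2 and Lemma 7. Part 2 is proved in the appendix.

## 5 Lower Bounds and the Trichotomy

Each lower bound uses models in which essentially only product 1 is sold, so that a purchase carries one bit.

**Lemma 8.** *Let $\mathcal G$ be a finite family of choice functions, and suppose no hypothesis has error at most $\varepsilon$ for more than $V$ of them. Suppose a learner achieves error $\varepsilon$ on every member from $Q$ purchases, each lying outside $\{0,1\}$ with conditional probability at most $\tau$. Then $2^QV/|\mathcal G|+Q\tau\ge2/3$.*

*Proof.* Choose the target uniformly from $\mathcal G$. Fix the learner's randomness, including the assortments if it is passive. The transcripts in $\{0,1\}^Q$ lead to at most $2^Q$ hypotheses, which serve at most $2^QV$ targets. Other transcripts have total probability at most $Q\tau$. □

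We also use that a Hamming ball of radius $m/10$ in $\{0,1\}^m$ has at most $2^{m/2}$ points.

**Proposition 1.** *For $2\le d\le n$, actively learning decision trees of depth $d$ to error $1/80$ under the uniform distribution requires at least $2^{d-2}-1$ purchases.*

*Proof.* For each Boolean function $\phi$, consider the rule that buys product 1 if $x_1=1$ and $\phi(x_2,\dots,x_d)=1$, and otherwise buys nothing. Given a hypothesis $h$, round $\mathbb E[h_1\mid x_1=1,x_2,\dots,x_d]$ to guess the $m=2^{d-1}$ values of $\phi$. Each wrong guess costs error at least $1/(8m)$. Error $1/80$ thus permits at most $m/10$ wrong guesses. Apply Lemma 8 with $V=2^{m/2}$ and $\tau=0$. □

The case $d=n$ shows that arbitrary choice functions require exponentially many purchases.

We now find a hard family inside every closed class of infinite dimension.

**Theorem 6.** *Let $\mathcal C$ be closed with $\dim_\gamma(\mathcal C)=\infty$. For every $n\ge3$ there is $p\in[1/2,1]^n$ such that actively learning $\mathcal C$ under $\mu_p$ to error $10^{-5}\gamma^2$ requires at least $n/4-2$ purchases.*

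The first lemma below reduces the outcomes to two. The second selects pivotal products that are almost never bought.

**Lemma 9.** *Suppose $N$ products are $\gamma$-pivotal for $f$ at $S$. There is $R\subseteq S$ such that at least $3N/16$ of them satisfy $|f_R(S)-f_R(S-j)|>\gamma/4$.*

*Proof.* Give the outcomes in $S\cup\{0\}$ independent uniform signs $\xi_i$. Let $R$ contain those whose sign differs from $\xi_0$. The vector $v=f(S)-f(S-j)$ has sum zero, so $|\sum_{i\in R}v_i|=|\langle\xi,v\rangle|/2$. We have $\mathbb E\langle\xi,v\rangle^2=\|v\|^2$ and $\mathbb E\langle\xi,v\rangle^4\le3\|v\|^4$. By the Paley–Zygmund inequality, $|\langle\xi,v\rangle|\ge\|v\|/2$ with probability at least $3/16$. Average over $j$. □

**Lemma 10.** *For each subset $T$ of a set $U$, let $\nu_T$ be a nonnegative measure on $U\setminus T$ of mass at most $2$. If $|U|$ is large enough in terms of $m$ and $\tau>0$, there is $M\subseteq U$ of size $m$ with $\nu_T(M)\le\tau$ for all $T\subseteq M$.*

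*Proof.* Let $M$ consist of a random sequence of $m$ distinct elements. Fix a set of positions and condition on the set $T$ of elements there. The expected value of $\nu_T(M)$ is at most $2m/(|U|-m)$. Thus $\mathbb E\sum_{T\subseteq M}\nu_T(M)\le2^{m+1}m/(|U|-m)$, which is at most $\tau$ for large $|U|$. □

*Proof of Theorem 6.* Let $m=\lfloor(n-1)/2\rfloor$ and $0<\tau\le\gamma/20$. Take $f\in\mathcal C$ and $S$ with sufficiently many $\gamma$-pivotal products, and let $R$ be given by Lemma 9.

Apply Lemma 10 to the products supplied by Lemma 9, with $\nu_T$ the restriction of $f(S\setminus T)$. We obtain a set $U$, as large as we wish, with $f_U(S\setminus T)\le\tau$ for all $T\subseteq U$. For $B=R\setminus U$ it follows that
$$|f_B(S)-f_B(S-j)|\ge\gamma/4-\tau\ge\gamma/5\qquad(j\in U). \tag{7}$$
Apply Lemma 10 again inside $U$, now using $f(S\setminus T)+f(S\setminus(B\cup T))$. This gives $M=\{j_1,\dots,j_m\}$.

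The new catalog has product 1, products $(a,0)$ and $(a,1)$ for $a\in[m]$, and one irrelevant product if $n$ is even. For $b\in\{0,1\}^m$, define $f^b\in\mathcal C$ by regrouping as follows:

- Send $B$ to product 1, and send $j_a$ to $(a,b_a)$.
- Send the rest of $S$ to $\mathsf{in}$, and all other products to $\mathsf{out}$.

Every assortment of the new catalog corresponds to $S\setminus T$ or $S\setminus(B\cup T)$ for some $T\subseteq M$. So every query returns an outcome outside $\{0,1\}$ with probability at most $\tau$.

Let each of the $2m$ paired products be missing independently with probability $1/(2m)$, and always offer the others. The full assortment $F$ has probability at least $1/4$. Each $F_a=F-(a,0)$ has probability at least $1/(6m)$. By (7), $|f_1^b(F)-f_1^b(F_a)|\ge\gamma/5$ if $b_a=0$. If $b_a=1$, this difference is zero.

Given a hypothesis $h$, guess $b_a=0$ exactly when $|h_1(F)-h_1(F_a)|>\gamma/10$. Suppose $h$ has error at most $10^{-5}\gamma^2$. Then $|h_1-f_1^b|<\gamma/20$ at $F$, and also at all but $6m\cdot400\cdot10^{-5}<m/10$ of the $F_a$. At most $m/10$ guesses are therefore wrong.

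Lemma 8 gives $2^{Q-m/2}+Q\tau\ge2/3$. The distribution does not depend on $\tau$, so we may let $\tau\to0$. Hence $Q\ge m/2-1\ge n/4-2$. □

The order $n$ cannot be improved in general. Consider the rules that buy a fixed product exactly when it and a fixed set of other products are all offered. Their closure has at most $n2^n+1$ members on $n$ products, so $O(n/\varepsilon)$ purchases suffice for it.

**Remark 1.** The rules just described are easy under the uniform distribution, because a large required set is almost never offered. Thus Theorem 6 needs nonuniform distributions. Suppose, however, that the class also allows a product to be replaced by copies, so that it is available whenever some copy is offered. Take $2m$ to be a power of two, and replace each paired product by $\log_2(2m)$ copies. Conditioned on offering product 1, the uniform distribution then induces the distribution in the proof. Averaging $h_1$ over the configurations of the copies gives a lower bound of $\Omega(n/\log n)$ under the uniform distribution, at half the stated error.

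**Theorem 7.** *Let $\mathcal C$ be closed and have decoys at scale $\gamma$. For every $n\ge3$ there is $p\in[1/2,1]^n$ such that passively learning $\mathcal C$ under $\mu_p$ to error $10^{-5}\gamma^2$ requires at least $\log_2(n-1)-1$ purchases.*

*Proof.* Take a $\gamma$-pivotal $j$ with $f_j(S)\le\tau\le\gamma/20$, and apply Lemma 9 with $N=1$. For $a\in\{2,\dots,n\}$, define $f^a$ by sending $R\setminus\{j\}$ to product 1, $j$ to $a$, the rest of $S$ to $\mathsf{in}$, and all other products to $\mathsf{out}$. Always offer product 1, and offer each other product with probability $1/2$.

The demand for product 1 takes two values at least $\gamma/5$ apart, according to $x_a$. Hence $\|f^a-f^{a'}\|_2^2\ge\gamma^2/50$ for $a\ne a'$, and no hypothesis serves two targets. Each purchase lies outside $\{0,1\}$ with probability at most $\tau$. Apply Lemma 8 with $V=1$ and let $\tau\to0$. □

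We can now state the classification. Let $Q_{\mathcal C}(n,\varepsilon)$ be the least number of purchases with which a passive learner achieves error $\varepsilon$ for all members of $\mathcal C$ on $n$ products and all $p\in[p_0,1]^n$.

**Theorem 8.** *Let $\mathcal C$ be any closed class and $p_0\in(0,1/2]$. Exactly one of the following holds, with constants depending on $\mathcal C$, $p_0$ and $\varepsilon$.*

1. *The class has no decoys, and $Q_{\mathcal C}(n,\varepsilon)=O(1)$ for every $\varepsilon>0$.*
2. *The class has decoys and finite context dimension at every scale, and $Q_{\mathcal C}(n,\varepsilon)=\Theta(\log n)$ for every sufficiently small $\varepsilon>0$.*
3. *The class has infinite context dimension at some scale, and $Q_{\mathcal C}(n,\varepsilon)\ge n/4-2$ for every sufficiently small $\varepsilon>0$. This bound also holds for active learners.*

*Proof.* The three conditions are exhaustive. They are exclusive because a class without decoys has finite dimension at every scale. The first case is Theorem 4. The second follows from Theorems 3 and 7, and the third is Theorem 6. □

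For the mixtures of a closed class $\mathcal T$ of rules, Theorems 5 and 6 give a sharper statement. They can be learned actively under all these product distributions from $\mathsf{poly}(\log n,1/\varepsilon)$ purchases in polynomial time if and only if $\dim_1(\mathcal T)$ is finite.

## 6 Conclusion

For closed classes, under squared error and independent availability bounded away from zero, learnability from few purchases is decided by how many products can matter at one assortment. Rationality is not required. Whenever sublinear learning is possible at every fixed error, Fourier estimation achieves it with logarithmically many purchases.

Two questions remain. Our bounds leave a gap between $2^{\Omega(d)}$ and $2^{\mathsf{poly}(d)}$ in the dependence on the dimension. We also do not classify the rates for total variation error, or for assortments that contain a vanishing fraction of the catalog.

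## Appendix

### A Omitted Proof in Section 4.4

We prove Theorem 5(2). Let $u$ be a $d$-stable rule and $r\ge2$. Let $K$ contain every product that is pivotal for $u$ at some assortment missing at most $r$ products. Define $u^*(S)=u(S\cup([n]\setminus K))$. This function is $d$-stable and depends only on the products in $K$. It agrees with $u$ whenever at most $r$ products are missing, as one sees by adding the missing products outside $K$ one at a time.

**Claim 1.** $|K|\le4d\,r^{2d+1}$.

*Proof.* Let $Y$ contain each product independently with probability $1/r$. Suppose $j$ is pivotal at an assortment $X$ missing at most $r$ products. With probability at least $1/(4r)$, we have $j\in Y\subseteq X$.

Condition on this event. Apply Lemma 4 at time $\ln r$ to the $2d$-stable function $Z\mapsto(u(Z),u(Z+j))$ on subsets of $X-j$. It shows that $j$ is pivotal at $Y$ with conditional probability at least $r^{-2d}$. Since $Y$ has at most $d$ pivotal products, summing over $j\in K$ proves the claim. □

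**Claim 2.** *For some $r=O_{d,p_0}(\log^2(2/\varepsilon))$, we have $\Pr[u\ne u^*]\le\varepsilon/4$ under every exploring distribution.*

*Proof.* Put
$$D=2d,\quad\lambda=\frac{p_0}{120D},\quad k=\lceil\log_2(16/\varepsilon)\rceil,\quad m=\lceil8k^2\lambda^{-D}\rceil,\quad r=Dm.$$
Condition on $A$ and let $V=[n]\setminus A$. For $X\subseteq V$, let $h(X)$ indicate that $u(A\cup X)\ne u^*(A\cup X)$. Then $h$ is $D$-stable and vanishes when $|V\setminus X|\le r$.

Let $X=R\cap V$. Let $F$ contain each element of $V\setminus X$ independently with probability $\lambda$, and put $S=X\cup F$. Let $\mathcal E$ be the event that $h$, restricted to the sets between $X$ and $S$, has polynomial degree at least $k$.

Given $S$, its elements belong to $F$ independently with probabilities at most $\lambda/p_0=1/(120D)$. The event $\mathcal E$ requires some $J\subseteq F$ with $|J|\ge k$ and $\Delta_Jh(S)\ne0$. By Lemma 6 and a union bound, $\Pr[\mathcal E]\le2^{1-k}$.

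Now fix $X$ with $h(X)=1$. We construct disjoint sets $Y_1,\dots,Y_m\subseteq V\setminus X$ of size at most $D$ with $h(X\cup Y_a)=0$. At each stage, $h$ vanishes on $V$ minus the sets already chosen. So there is an inclusion-minimal $Y_a$ disjoint from them with $h(X\cup Y_a)=0$. Removing any element of $Y_a$ from $X\cup Y_a$ changes $h$, so $|Y_a|\le D$.

Each $Y_a$ lies in $F$ independently with probability at least $\lambda^D$. By Chebyshev's inequality, at least $2k^2$ of them do so with probability at least $1/2$. A Boolean function of degree $q$ has at most $2q^2$ disjoint sensitive blocks at any input (Nisan and Szegedy, 1994). Thus $\Pr[\mathcal E\mid X]\ge1/2$. It follows that $\Pr[h(X)=1]\le2^{2-k}\le\varepsilon/4$. □

*Proof of Theorem 5(2).* Let $k'=4d\,r^{2d+1}$. Let $\mathcal U$ be the set of all $d$-stable functions into $\{e_0,\dots,e_n\}$ that depend on at most $k'$ products. By the two claims and convexity, some mixture of members of $\mathcal U$ has error at most $\varepsilon/2$.

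If $|S|>2d$, a $d$-stable function takes at $S$ the majority of its values at the sets $S-j$. A member of $\mathcal U$ is therefore determined by its relevant products and its values on their subsets of size at most $2d$. Hence
$$\ln|\mathcal U|\le\big(k'+(k'+1)^{2d}\big)\ln(n+1).$$

The learner minimizes the empirical average of $\|h(S)-e_i\|^2$ over mixtures $h=\sum_{u\in\mathcal U}w_uu$. This loss equals
$$\sum_{u,v\in\mathcal U}w_uw_v\langle u(S)-e_i,\ v(S)-e_i\rangle,$$
and each inner product lies in $[0,2]$. With $O(\varepsilon^{-2}\log|\mathcal U|)$ purchases, Hoeffding's inequality puts all their empirical means within $\varepsilon/4$ of their expectations with probability at least $2/3$. The same then holds for the loss of every mixture. The expected loss is $\|h-f\|_2^2$ plus a constant independent of $h$. So the minimizer has error at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. □
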